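# Optimal Generalization Bounds for Distributionally Robust AUC

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally Robust AUC (DRAUC) is the worst AUC of a score when each class may move within its own Wasserstein ball. Dai et al. (2023) bound the square-loss version of this risk by a training surrogate plus Rademacher terms. Their surrogate can exceed the risk by a constant at every sample size. We bound the deviation of the exact empirical robust risk, on both sides and for the 0-1 loss itself. For classes of finite adversarial VC dimension we obtain the optimal rate, with no logarithmic factor and for all radii at once. For linear scores on bounded data we determine the full dependence on the radii, up to logarithms. The minimax excess risk is $\sqrt{\min\{d,1/\epsilon,\tilde n\}/\tilde n}$, where $d$ is the dimension, $\tilde n$ is the size of the smaller class and $\epsilon$ is the *larger* radius. Robustness on the head class alone therefore gives a dimension-free rate on the tail class. We also determine the rate of uniform convergence, which can be $\tilde n^{-1/3}$ when the learning rate is $\tilde n^{-1/2}$.

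## 1 Introduction

The Area Under the ROC Curve (AUC) measures how often a score ranks a positive example above a negative one. It does not depend on the class proportions, which makes it a standard criterion for long-tailed data.

To protect AUC against distribution shift, Dai et al. [1] introduced distribution-aware DRAUC, in which an attacker has a separate transport budget for each class. Their main theorem (Theorem 3 of [1]) bounds the population robust square loss by an instance-wise surrogate, plus Rademacher complexities of perturbed losses. It does not cover the 0-1 loss directly, estimate those complexities, or give a lower bound. This leaves the following question:

<p align="center"><b><i>How many examples of each class does the robust AUC itself require?</i></b></p>

There are three obstacles. **1)** The attacker maximizes a bilinear function of two distributions, and relaxing both budgets together leaves a gap. **2)** Under the 0-1 loss, the attack on one class induces an arbitrary monotone loss on the other. **3)** The usual dual analysis smooths the loss of a class only at the scale of its own radius. This gives little when the tail class has a small radius, which is the natural choice in view of the label noise discussed in [1].

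For **1)**, we dualize one class at a time. For **2)**, we show that all monotone losses together have an integrable entropy. For **3)**, we use translations to transfer budget between the classes, and combine this with a multiscale decomposition of the dual loss.

Our contributions are as follows.

- **Arbitrary scores.** Proposition 1 replaces the surrogate of [1] by the exact empirical risk and makes the bound two-sided. Theorem 2 gives an explicit optimal rate for every bounded monotone loss, including the 0-1 loss.
- **Linear scores.** A convex correction step never increases the training risk. Its output generalizes at a rate that depends on the radii only through the larger one (Theorem 3). Theorem 4 gives the rate for all scores simultaneously, which can be polynomially slower.
- **Lower bounds.** Theorem 5 matches both linear rates up to logarithms, for all dimensions, sample sizes and pairs of radii below a constant.

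## 2 Related Works

### 2.1 AUC Optimization

Generalization of the ordinary AUC is studied in [2, 3]. The instance-wise form of the square loss, on which [1] builds, is due to Ying et al. [4]. Ma and Lejeune [5] give tractable robust models for the hinge loss. The closest result to ours is that of [1]. We know of no earlier minimax rate for the class-wise robust AUC.

### 2.2 Distributionally Robust Optimization

Lee and Raginsky [6] bound the deviation of Wasserstein robust risks through the dual class. Later guarantees include those of Gao [7], Le and Malick [8], and Birrell and Shen [9]. These works treat an expectation that is linear in one perturbed distribution. Nonconvex ambiguity sets of product measures are studied in [10, 11]. Ho-Nguyen and Wright [12] identify robust linear classification with a regularized ramp loss, so that the radius acts as a margin. Our linear results show how far this effect passes from one class to the other.

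We use several known ideas. Definition 2 adapts the adversarial VC dimension of Cullina et al. [13]. Lemma 4 follows the analysis of smooth losses by Srebro et al. [14], with symmetrization for sample-dependent classes as in [15]. Its covers combine Maurey's method with margin covers, in the manner of [16, 17].

## 3 Preliminaries

Let $\mathcal X$ be a Polish space and $\mathcal F$ a class of Borel scores $f:\mathcal X\to\mathbb R$. We observe independent i.i.d. samples of sizes $n_\pm\ge1$ from $P_\pm$, with empirical laws $\widehat P_\pm$. A labeled i.i.d. sample has this form once we condition on the labels. Put $n=n_++n_-$ and $\tilde n=\min\{n_+,n_-\}$.

We write $Pg=\mathbb E_P[g]$. The letters $C$ and $c_0$ denote positive universal constants, and $\delta\in(0,1)$. We make the usual measurability assumptions on suprema.

### 3.1 AUC Optimization

A *loss* is a nonincreasing function $\ell:\mathbb R\to[0,1]$, and the pairwise risk is $\mathbb E\,\ell(f(x^+)-f(x^-))$. For $\ell_{0,1}(u)=\mathbb I[u\le0]$ this is $1-\mathrm{AUC}$, with ties counted as errors. The other tie conventions also give losses. So does the square loss $(1-u)^2$ for scores in $[0,1]$, after division by 4.

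### 3.2 Distributionally Robust Optimization

Let $c\ge0$ be a continuous cost with $c(x,x)=0$, and let $\mathcal W_c$ be the optimal transport cost. For bounded $g$ define
$$g^\lambda(x)=\sup_{x'}\{g(x')-\lambda c(x,x')\}.$$

**Theorem 1** ([18, 19]; see also [9, Proposition 2.1]). *For bounded Borel $g$, any $P$ and any $\epsilon>0$,*
$$\sup_{Q:\mathcal W_c(P,Q)\le\epsilon}Qg=\inf_{\lambda>0}\{\lambda\epsilon+Pg^\lambda\}.$$

**Definition 1 (Robust pairwise risk [1]).** For radii $\epsilon_\pm>0$,
$$R(f)=\sup_{\mathcal W_c(P_\pm,Q_\pm)\le\epsilon_\pm}\ \mathbb E_{Q_+\otimes Q_-}\,\ell(f(x^+)-f(x^-)).$$
The empirical risk $\widehat R(f)$ has $\widehat P_\pm$ in place of $P_\pm$. Distribution-aware DRAUC is $1-R(f)$.

## 4 Method

### 4.1 Warm Up: Removing the Surrogate

For the square loss $(1-u)^2$, the proof in [1] bounds $R(f)$ by a surrogate plus error terms. Normalized to the scale of the risk and of the radii, the surrogate is
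$$\widehat{\mathcal L}(f)=\inf_{\substack{a,b\in[0,1]\\ \lambda_\pm\ge0}}\max_{|\alpha|\le1}\Big\{1-\alpha^2+\sum_\pm\lambda_\pm\epsilon_\pm+\widehat P_+\big[(f-a)^2-2(1+\alpha)f\big]^{\lambda_+}+\widehat P_-\big[(f-b)^2+2(1+\alpha)f\big]^{\lambda_-}\Big\}.$$
It satisfies $\widehat{\mathcal L}\ge\widehat R$, and more data need not close the gap.

**Example 1.** Let $\mathcal X=\{0,1\}$, $c(x,x')=(x-x')^2$, $f(x)=x$, $P_+=\delta_1$, $P_-=\delta_0$ and $\epsilon_\pm=1/2$. Moving masses $q_\pm\le1/2$ gives risk $q_++q_-+2q_+q_-$, so $R=\widehat R=3/2$.

Put $t=(\lambda_++\lambda_-)/2$. In the surrogate, taking $\alpha=-1$ and moving nothing gives at least $t$. Taking $\alpha=1$ and moving both points gives at least $4-t$. Thus $\widehat{\mathcal L}\ge2$ at every sample size.

Let $\Phi_+$ consist of the functions $g^\lambda$ with $g(x)=\mathbb E_{x'\sim Q}\,\ell(f(x)-f(x'))$, over all $f\in\mathcal F$, $Q$ and $\lambda>0$. Define $\Phi_-$ in the same way with $\ell(f(x')-f(x))$. Write $\widehat{\mathfrak R}_\pm$ for their empirical Rademacher complexities on the respective samples.

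**Proposition 1 (Two-sided bound for the exact risk).** *With probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}|R(f)-\widehat R(f)|\le\sum_\pm\left(2\widehat{\mathfrak R}_\pm+3\sqrt{\frac{\log(8/\delta)}{2n_\pm}}\right).$$

For the square loss, $g$ is a quadratic in $f$. The classes $\Phi_\pm$ are then contained in those of [1], up to scaling and bounded additive constants. So Proposition 1 sharpens the theorem of [1] in its own setting.

### 4.2 Arbitrary Scores

**Definition 2 (Adversarial VC dimension).** Let $\mathrm{vc}_+\ge1$ bound the VC dimension of the family of sets
$$\{(x,s)\in\mathcal X\times(0,\infty):\ \exists x'\text{ with }f(x')\le t,\ \lambda c(x,x')<s\},$$
indexed by $f\in\mathcal F$, $t\in\mathbb R$ and $\lambda>0$. Define $\mathrm{vc}_-$ with $f(x')\ge t$.

These dimensions involve only attacks on a single point and a single threshold.

**Theorem 2.** *With probability at least $1-\delta$, simultaneously for all $f\in\mathcal F$, all losses and all radii,*
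$$|R(f)-\widehat R(f)|\le C\sum_\pm\sqrt{\frac{\mathrm{vc}_\pm+\log(2/\delta)}{n_\pm}}.$$

**Remark 1.** Take $\mathcal X=\mathbb R^d$ and $c(x,x')=\|x-x'\|^2$. For $f=\langle w,\cdot\rangle$ with $\|w\|=1$, the sets above are the halfspaces $\langle w,x\rangle-t-\lambda^{-1/2}\sqrt s<0$ in the variables $(x,\sqrt s)$. Hence we may take $\mathrm{vc}_\pm=d+2$, and $\mathrm{vc}_\pm=3$ for a single $w$.

For a fixed ReLU or sigmoid architecture, the family is definable in the real exponential field. Its VC dimension is therefore finite [20, 21], with no bound on the weights.

### 4.3 Algorithm

From now on $\mathcal X=\mathbb R^d$ with $d\le\infty$, where $\mathbb R^\infty$ means $\ell_2$. The cost is $\|x-x'\|^2$, as in [1]. The laws $P_\pm$ are supported on the unit ball, and the attacker may leave that ball. For a unit vector $w$, write $R(w)$ for the risk of $\langle w,\cdot\rangle$. Under $\ell_{0,1}$, composing the score with a sigmoid does not change this risk. Put
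$$\epsilon=\max\{\epsilon_+,\epsilon_-\},\qquad r=\sqrt\epsilon,\qquad L=\log(en/\delta),$$
and assume $\epsilon\le1$.

> **Algorithm 1: Correction of a linear score**
>
> 1. **Input:** a unit vector $w$ and the training points $x_1,\dots,x_n$.
> 2. Find a minimizer $u$ of the convex function $J(u)=r\|u\|+2\max_i|\langle w-u,x_i\rangle|$.
> 3. **Output:** $w^\sharp=u/\|u\|$ if $u\ne0$, and $w^\sharp=w$ otherwise.

**Proposition 2 (The correction never hurts).** *For $\ell_{0,1}$ we have $\widehat R(w^\sharp)\le\widehat R(w)$. Moreover, either $\widehat R(w)=1$ or*
$$w^\sharp\in K:=\tfrac2r\operatorname{conv}\{\pm x_1,\dots,\pm x_n\}.$$

### 4.4 Generalization Bounds

**Theorem 3 (Learning rate).** *Let $\ell=\ell_{0,1}$. With probability at least $1-\delta$, every unit vector $w$ satisfies*
$$R(w^\sharp)\le\widehat R(w)+CL^{5/2}\sqrt{\frac{\min\{d,1/\epsilon\}}{\tilde n}}.$$
*On the same event, if $\widehat R(w)\le\inf\widehat R+\eta$, then*
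$$R(w^\sharp)\le\inf R+\eta+CL^{5/2}\sqrt{\frac{\min\{d,1/\epsilon\}}{\tilde n}}.$$

The smaller radius does not appear and may be arbitrarily close to zero. It does appear if we ask for a bound on every uncorrected score. Define the effective dimensions
$$D_\pm=\min\left\{n_\pm,\ d,\ \Big(\frac d\epsilon\Big)^{1/2},\ \Big(\frac1{\epsilon_\pm\epsilon^2}\Big)^{1/3},\ \Big(\frac{n_\pm}{\epsilon^2}\Big)^{1/3}\right\}.$$
For the class with the larger radius, this equals $\min\{n_\pm,d,1/\epsilon\}$.

**Theorem 4 (Uniform rate).** *With probability at least $1-\delta$, simultaneously for all losses,*
$$\sup_{\|w\|=1}|R(w)-\widehat R(w)|\le CL^{5/2}\sum_\pm\sqrt{D_\pm/n_\pm}.$$

**Theorem 5 (Lower bounds).** *Let $\ell=\ell_{0,1}$, and fix any $d$, $n_\pm$ and $\epsilon_\pm\in(0,1/160]$.*

*(a) For every learner that outputs a unit vector $\widehat w$, there are $P_\pm$ with*
$$\mathbb E\,R(\widehat w)-\inf R\ge c_0\sqrt{\min\{d,1/\epsilon,\tilde n\}/\tilde n}.$$

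*(b) For every estimator $\widetilde R$ of the function $R$, there are $P_\pm$ with*
$$\mathbb E\sup_{\|w\|=1}|R(w)-\widetilde R(w)|\ge c_0\sum_\pm\sqrt{D_\pm/n_\pm}.$$

Theorems 3 and 4 are thus optimal up to logarithms. Taking $\epsilon\le1/(160d)$ shows that the dependence of Theorem 2 on dimension and sample size is optimal up to a constant.

**Example 2.** Let $d=\infty$, $\epsilon_-=1/160$, $\epsilon_+\le1/n_+$ and $n_+\le n_-$, so the tail class is barely perturbed. Up to logarithms in $n$, the optimal error for estimating all robust AUC values is $n_+^{-1/3}$. The optimal excess risk is $n_+^{-1/2}$. No uniform bound over all linear scores can therefore prove Theorem 3.

## 5 Conclusion and Future Works

We have bounded the generalization error of DRAUC without a surrogate, and found its learning and uniform rates for linear scores up to logarithms. The learning rate depends only on the larger radius, while the uniform rate depends on both.

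The logarithmic gaps remain open. Theorems 3–5 use linear scores and the quadratic cost, and we do not know which nonlinear classes allow a similar transfer of budget. Our results are statistical: the correction step is convex, but we give no efficient method for minimizing the empirical 0-1 risk.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Fix $Q_-$ and apply Theorem 1 to the positive class. This gives
$$R(f)=\sup_{Q_-}\inf_{\lambda>0}\{\lambda\epsilon_++P_+g_{Q_-}^\lambda\},\qquad g_Q(x)=\mathbb E_{x'\sim Q}\,\ell(f(x)-f(x')).$$
Replacing $P_+$ by $\widehat P_+$ therefore changes the risk by at most $\sup_{\phi\in\Phi_+}|(P_+-\widehat P_+)\phi|$, whatever the negative law is. Next replace $P_-$ in the same way. We obtain
$$\sup_f|R(f)-\widehat R(f)|\le\sum_\pm\sup_{\phi\in\Phi_\pm}|(P_\pm-\widehat P_\pm)\phi|.\tag{1}$$
All these functions take values in $[0,1]$. By [22, Theorem 3.3], each of the four one-sided suprema is at most $2\widehat{\mathfrak R}_\pm+3\sqrt{\log(8/\delta)/(2n_\pm)}$ with probability at least $1-\delta/4$. ∎

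### A.2 Proof of Theorem 2

Let $\mathcal M$ be the set of nonincreasing functions $\mathbb R\to[0,1]$. For every loss, $\Phi_+$ is contained in
$$\Psi=\{(G\circ f)^\lambda:G\in\mathcal M,\ f\in\mathcal F,\ \lambda>0\},$$
which does not depend on the radii.

**Step 1): One level.** Fix $u\in(0,1]$. For $A=\{G\circ f\ge u\}$ put $d_A(x)=\inf_{x'\in A}c(x,x')$. A nonempty $A$ is an increasing union of sets $\{f\le t\}$. On any finite set, $\{(x,s):\lambda d_A(x)<s\}$ therefore agrees with a set from Definition 2.

For $0\le y<u$, we have $(u-\lambda d_A(x))_+>y$ exactly when $\lambda d_A(x)<u-y$. So the functions $(u-\lambda d_A)_+$ with $A\neq\emptyset$ have pseudo-dimension at most $\mathrm{vc}_+$. An empty $A$ adds only the zero function. By [23, Theorem 2.6.7], their $L_2(Q)$ covering numbers are at most $(C/\gamma)^{C\mathrm{vc}_+}$, for all $Q$ and all scales $\gamma\le1$.

**Step 2): All levels.** Let $k=\lceil1/\gamma\rceil$ and round $G$ down to multiples of $1/k$. This changes $(G\circ f)^\lambda$ by at most $\gamma$ and turns it into
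$$\max_{1\le j\le k}(j/k-\lambda d_{A_j})_+,\qquad A_j=\{G\circ f\ge j/k\}.$$
Cover each of the $k$ terms at scale $\gamma/\sqrt k$. Since $|\max_ja_j-\max_jb_j|^2\le\sum_j|a_j-b_j|^2$,
$$\log N(2\gamma,\Psi,L_2(Q))\le C\,\mathrm{vc}_+\,\gamma^{-1}\log(C/\gamma).$$
The square root of this bound is integrable at zero. Dudley's entropy bound gives $\mathbb E\sup_{\phi\in\Psi}|(P_+-\widehat P_+)\phi|\le C\sqrt{\mathrm{vc}_+/n_+}$. The bounded differences inequality adds $C\sqrt{\log(2/\delta)/n_+}$. Apply the same argument to the negative class with $-f$, and use (1). ∎

### A.3 Proof of Proposition 2

Projection onto the span of the sample does not increase $J$, and $J$ is coercive on that span. So a minimizer $u$ exists. Put $h=2\max_i|\langle w-u,x_i\rangle|$. From $J(u)\le J(w)$ we get $r\|u\|+h\le r$.

Consider a feasible attack, given by independent couplings $(X_\pm,X'_\pm)$ with $X_\pm\sim\widehat P_\pm$. The variables $T_\pm=\langle u,X'_\pm-X_\pm\rangle$ satisfy $\|T_\pm\|_{L_2}\le\|u\|\sqrt{\epsilon_\pm}$.

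Attack $w$ by moving $X_\pm$ to $X_\pm+T_\pm w$. Then move one class of radius $\epsilon$ a further distance $h$ along $w$, toward lower scores if it is positive and toward higher scores if it is negative. This attack is feasible because $r\|u\|+h\le r$. Its score difference is
$$\langle w,X_+-X_-\rangle+T_+-T_--h\ \le\ \langle u,X_+-X_-\rangle+T_+-T_-\ =\ \langle u,X'_+-X'_-\rangle.$$
Hence $\widehat R(w)\ge\widehat R(u/\|u\|)$ if $u\ne0$, and $\widehat R(w)=1$ if $u=0$.

If $u\ne0$, optimality says that $ru/\|u\|$ is a subgradient of $v\mapsto2\max_i|\langle v,x_i\rangle|$ at $w-u$. All such subgradients lie in $2\operatorname{conv}\{\pm x_i\}$. ∎

### A.4 Proofs of Theorems 3 and 4

For laws $\mu,\nu$ on $\mathbb R$, let $\rho(\mu,\nu)$ be the robust risk of the identity score under the quadratic cost. Let $\mu_w,\nu_w$ be the laws of $\langle w,x\rangle$ under $P_+,P_-$, and let $\widehat\mu_w,\widehat\nu_w$ be their empirical versions. Projection does not increase cost, and a move on the line lifts to a move along $w$ of the same cost. Therefore
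$$R(w)=\rho(\mu_w,\nu_w),\qquad\widehat R(w)=\rho(\widehat\mu_w,\widehat\nu_w).$$
Reflecting both laws and exchanging the two classes and their radii preserves the risk. So it suffices to study a change in the first argument of $\rho$, uniformly in the second.

**Lemma 1 (Translation).** *If independent $U,V$ form a feasible attack on $(\mu,\nu)$, then for all $h\ge0$,*
$$\mathbb E\,\ell(U-V-h)\le\rho(\mu,\nu)+2h/r.$$

*Proof.* Take a class of radius $\epsilon$ and translate its attacked law by $h$, in the direction that lowers $U-V$. The cost is at most $(r+h)^2$. Mix this law, with weight $\theta=r^2/(r+h)^2$, with the unperturbed law. The mixture is feasible, so $\rho(\mu,\nu)\ge\theta\,\mathbb E\,\ell(U-V-h)$. Finally, $1-\theta\le2h/r$. ∎

Letting $h\downarrow0$ shows that the tie convention does not affect $R(w)$.

Let $\mathcal B_s$ be the set of nonnegative functions $\beta=G_1-G_2$, with $G_1,G_2\in\mathcal M$, such that $\sqrt\beta$ is $\sqrt{2s}$-Lipschitz. For $G\in\mathcal M$, the envelope
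$$G^s(u)=\sup_v\,(G(v)-s(u-v)^2)_+$$
belongs to $\mathcal M$ and is $2\sqrt s$-Lipschitz. Put
$$\bar G^s=\frac1s\int_0^sG^t\,dt,\qquad\beta_s=\bar G^s-G^s.$$

**Lemma 2 (Envelopes).** *Let $G\in\mathcal M$.*

1. *For all $s>0$, $\beta_s\in\mathcal B_s$.*
2. *For $\lambda\ge1$, $\ G^\lambda=\bar G^1-\beta_\lambda-\int_1^\lambda\beta_s\,ds/s$.*
3. *If $\lambda^{-1/2}=\lambda_0^{-1/2}+h$ with $h>0$, then $[G(\cdot-h)]^{\lambda_0}\ge G^\lambda$ and $\lambda_0\ge\lambda+2h\lambda^{3/2}$.*

*Proof.* For part 1, we may take $G$ upper semicontinuous, since this does not change its envelopes. The supremum in $G^t(u)=\sup_\tau\{G(u-\tau)-t\tau^2\}$ is then attained at some $\tau\ge0$.

The map $(t,u)\mapsto G^t(u)$ is locally Lipschitz for $t>0$. Where it is differentiable, comparison with the maximizing parabola gives the classical Hopf–Lax relations
$$q_t:=-\partial_tG^t=\tau^2,\qquad\partial_uG^t=-2t\sqrt{q_t}.$$
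Convexity in $t$ makes $q_t$ nonincreasing. By Fubini's theorem,
$$\beta_s=\frac1s\int_0^stq_t\,dt\ge\frac{sq_s}2.$$
Thus, almost everywhere, $|\partial_uG^s|\le2\sqrt{2s\beta_s}$. The Cauchy–Schwarz inequality also gives
$$|\partial_u\bar G^s|=\frac2s\int_0^st\sqrt{q_t}\,dt\le\sqrt{2s\beta_s}.$$
The two derivatives have the same sign, so $|\partial_u\beta_s|\le2\sqrt{2s\beta_s}$. Hence $\sqrt{\beta_s+\eta}$ is $\sqrt{2s}$-Lipschitz for every $\eta>0$ and almost every $s$. Let $\eta\downarrow0$ and use continuity in $s$.

Part 2 follows by integrating $\partial_s\bar G^s=-\beta_s/s$.

For part 3, only $0\le\tau\le\lambda^{-1/2}$ matters in $G^\lambda$. For such $\tau$ put $\tau_0=(\tau-h)_+$. Then $G(u-h-\tau_0)\ge G(u-\tau)$ and $\tau_0\le\tau(1-h\sqrt\lambda)$. Both claims now follow from $\lambda_0=\lambda(1-h\sqrt\lambda)^{-2}$. ∎

The next lemma is the main step. The sampling error of $G^\lambda$ grows with $\lambda$, but a small translation yields a gain that cancels this growth. By Lemma 1, the translation is paid for with the larger budget.

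**Lemma 3 (Stability).** *Let $0<\Delta\le1$, $Y(s)=1+r\epsilon_+s^{3/2}$ and $\Lambda=1+\log\frac1{r\Delta}$. Suppose that*
$$\big(\sqrt{\mu\beta}-\sqrt{\tilde\mu\beta}\big)^2\le\Delta^2r\sqrt s\,Y(s)\quad\text{for all }1\le s\le(r\Delta)^{-2}\text{ and }\beta\in\mathcal B_s.\tag{2}$$
*Then $|\rho(\mu,\nu)-\rho(\tilde\mu,\nu)|\le30\Delta\Lambda$ for every $\nu$ and every loss.*

*Proof.* Write $\rho=\rho(\mu,\nu)$, $\tilde\rho=\rho(\tilde\mu,\nu)$ and $h=6r\Delta\Lambda$. Choose an attack $(U,V)$ on $(\mu,\nu)$ of value at least $\rho-h/r$. Let $G(u)=\mathbb E\,\ell(u-V)$, so $G\in\mathcal M$.

**Step 1): The functions $\beta_s$ have small means.** Theorem 1 gives
$$s\epsilon_++\mu G^s\ge\rho-h/r\qquad(s>0).\tag{3}$$
Also $G^t\le G(\cdot-t^{-1/2})$. Lemma 1, with the positive class left in place, gives $\mu G^t\le\rho+2/(r\sqrt t)$. Average this over $t\in(0,s)$ and subtract (3). For $s\le h^{-2}$ we get
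$$\mu\beta_s\le\frac4{r\sqrt s}+\frac hr+s\epsilon_+\le\frac{5Y(s)}{r\sqrt s}.$$

**Step 2): Deviation of the envelopes.** For $1\le s\le h^{-2}$, hypothesis (2) and Step 1 give
$$|(\mu-\tilde\mu)\beta_s|\le2\sqrt5\,\Delta Y(s)+\Delta^2r\sqrt s\,Y(s)\le6\Delta Y(s).$$
If $\varphi\in\mathcal M$ is 2-Lipschitz, then $(1+\varphi)/2\in\mathcal B_1$. So (2) gives $|(\mu-\tilde\mu)\varphi|\le4\sqrt2\,\Delta\le6\Delta$. This applies to $\bar G^1$, and to $G^\lambda$ when $\lambda\le1$.

For $1\le\lambda\le h^{-2}$, part 2 of Lemma 2 bounds the deviation of $G^\lambda$ by $6\Delta Y(\lambda)(2+\log\lambda)$. In both cases,
$$|(\mu-\tilde\mu)G^\lambda|\le12\Delta\Lambda Y(\lambda)\qquad(0<\lambda\le h^{-2}).\tag{4}$$

**Step 3): Cancellation.** By Lemma 1 and Theorem 1,
$$\tilde\rho+2h/r\ge\inf_{\lambda_0>0}\big\{\lambda_0\epsilon_++\tilde\mu[G(\cdot-h)]^{\lambda_0}\big\}.$$
Given $\lambda_0$, put $\lambda=(\lambda_0^{-1/2}+h)^{-2}<h^{-2}$. By part 3 of Lemma 2, (4) and (3), the expression in braces is at least
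$$\rho-h/r+2h\epsilon_+\lambda^{3/2}-12\Delta\Lambda Y(\lambda)=\rho-h/r-12\Delta\Lambda.$$
So $\rho-\tilde\rho\le3h/r+12\Delta\Lambda=30\Delta\Lambda$. Hypothesis (2) is symmetric in $\mu$ and $\tilde\mu$, which gives the other direction. ∎

**Lemma 4 (Concentration).** *Let either $W$ be the unit sphere and $A(s)=\min\{s,d\}$, or $W=K$ and $A(s)=\sqrt s/r$. Put $\kappa=CL^{3/2}/\sqrt{n_+}$ with $C\ge1$ large enough. With probability at least $1-\delta/4$,*
$$\big(\sqrt{\mu_w\beta}-\sqrt{\widehat\mu_w\beta}\big)^2\le\kappa^2A(s)\quad\text{for all }w\in W,\ 1\le s\le n,\ \beta\in\mathcal B_s.$$

*Proof.* We have $\mathcal B_s\subset\mathcal B_{s'}$ for $s\le s'$, and $1\le A(s)\le A(2s)\le2A(s)$. So it suffices to treat each dyadic $s\le2n$ and take a union bound.

Condition on the negative sample. Let $S=(x_i)$ be the positive sample and $S'=(x_i')$ an independent copy. In the second case enlarge $K$ by adding $\pm S'$ to the points that generate it. Let $\mathcal H$ be the resulting class of functions $g=\sqrt{\beta(\langle w,\cdot\rangle)}$. They take values in $[0,1]$, and $\mathcal H$ is unchanged by swaps $x_i\leftrightarrow x_i'$.

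**Step 1): Covering.** We cover in the maximum norm on all $N\le2n$ points. We claim that
$$\log N_\infty(\gamma,\mathcal H)\le CA(s)\gamma^{-2}\log(en)\qquad(n_+^{-1/2}\le\gamma\le1).\tag{5}$$

First consider linear functions with $\|w\|\le b$, at accuracy $\eta$. Start from $v=0$. While some point $x$ has $|\langle w-v,x\rangle|>\eta$, add $\eta\operatorname{sign}(\langle w-v,x\rangle)\,x$ to $v$. Each such perceptron step lowers $\|w-v\|^2$ by at least $\eta^2$. This gives a cover of size at most $(2N+1)^{b^2/\eta^2}$. For $b=1$ and finite $d$, volume comparison also gives $(3/\eta)^d$.

For the hull, take $b=2/r$. By Maurey's sampling argument, every element is within norm $b/\sqrt k$ of an average of $k$ vertices, and there are at most $(2N)^k$ such averages. Cover each of these small balls as above, with $k=\lceil b/\eta\rceil$. The total logarithmic size is at most $C(r\eta)^{-1}\log(en)$.

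Now take $\eta=\gamma/\sqrt{8s}$. Replacing $w$ by its cover element changes $g$ by at most $\gamma/2$. Next round $G_1$ and $G_2$ down to multiples of $\gamma^2/4$. Their difference stays nonnegative, and its square root changes by at most $\gamma/2$. On $N$ ordered scores, each rounded monotone function has at most $(N+1)^{4/\gamma^2}$ possibilities. This proves (5).

**Step 2): Symmetrization.** Write $\|g\|_S$ and $\|g\|_P$ for the $L_2$ norms under the sample and under $P_+$. For fixed $g$ with $P_+g^2>0$,
$$\mathbb E(\|g\|_{S'}-\|g\|_P)^2\le\frac{\operatorname{Var}(g^2)}{n_+P_+g^2}\le\frac1{n_+}.$$
The left side is zero if $P_+g^2=0$. Suppose some $g$ in the original class has $|\|g\|_S-\|g\|_P|>t+2/\sqrt{n_+}$. Given $S$, that function satisfies $|\|g\|_S-\|g\|_{S'}|>t$ with probability at least $3/4$. It therefore suffices to bound the latter difference over $\mathcal H$.

**Step 3): Chaining.** Condition on all points, and swap the pairs according to independent signs $\sigma_i$. The quantity $M(g)=(\|g\|_S^2+\|g\|_{S'}^2)^{1/2}$ is invariant. The difference of norms after the swaps is at most $\min\{M(g),|Z_g|/M(g)\}$, where
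$$Z_g=\frac1{n_+}\sum_i\sigma_i\big(g(x_i)^2-g(x'_i)^2\big).$$
On $\{M(g)\le b\}$, the vector with entries $g(x_i)^2-g(x_i')^2$ has root mean square at most $b$. Two such vectors differ by at most $2\sqrt2\,b\|g-g'\|_\infty$ in root mean square. Dudley's bound and (5) give
$$\mathbb E\sup_{M(g)\le b}|Z_g|\le\frac{Cb}{\sqrt{n_+}}\left(1+\int_{n_+^{-1/2}}^1\frac{\sqrt{A(s)\log(en)}}{\gamma}\,d\gamma\right)\le Cb\sqrt{\frac{A(s)}{n_+}}\,L^{3/2}.$$
By concentration for Rademacher suprema [24, Theorem 4.7], the supremum exceeds its mean by $Cbt/\sqrt{n_+}$ with probability at most $2e^{-t^2}$. Take $t=C\sqrt L$ and a union bound over dyadic $b\in[n_+^{-1/2},2]$.

If $M(g)>n_+^{-1/2}$, choose $b$ with $b/2<M(g)\le b$ and use the bound $|Z_g|/M(g)$. Otherwise use the bound $M(g)$. ∎

**Proof of Theorem 3.** If $d\le1/\epsilon$, the first inequality follows from Theorem 2, Remark 1 and Proposition 2.

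Otherwise apply Lemma 4 with $W=K$. Hypothesis (2) holds with $\Delta=\kappa/r$, because
$$\kappa^2A(s)=\Delta^2r\sqrt s\qquad\text{and}\qquad(r\Delta)^{-2}=\kappa^{-2}\le n.$$
By Lemma 3, for each unit vector in $K$, replacing the positive law changes the risk by at most $CL^{5/2}/(r\sqrt{n_+})$. This is trivial if $\Delta>1$. The negative class is treated by reflection, which preserves $K$. Proposition 2 now gives the first inequality, and its case $\widehat R(w)=1$ is immediate.

For the second inequality, fix $w^*$ with $R(w^*)\le\inf R+\tilde n^{-1/2}$. Theorem 2 for this single score gives $\inf\widehat R\le\widehat R(w^*)\le\inf R+C\sqrt{L/\tilde n}$ with probability at least $1-\delta/2$. ∎

**Proof of Theorem 4.** We bound the effect of replacing the positive law. If $\min\{n_+,d\}\le1/\epsilon$, then $D_+=\min\{n_+,d\}$. The required bound follows from A.2, or from the trivial bound 1.

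Otherwise $D_+\ge1/\epsilon$, and $D_+$ equals one of the last three terms in its definition. Put $\Delta=\kappa\sqrt{D_+}$. We may assume $\Delta\le1$, and we have $(r\Delta)^{-2}\le n$. By Lemma 4 on the sphere, (2) holds once
$$\min\{s,d\}\le D_+r\sqrt s\,Y(s)\qquad(1\le s\le(r\Delta)^{-2}).$$
We check the three cases.

- If $D_+=\sqrt d/r$, use $\min\{s,d\}\le\sqrt{sd}$.
- If $D_+=(\epsilon_+r^4)^{-1/3}$, use $Y(s)\ge(r\epsilon_+)^{1/3}\sqrt s=\sqrt s/(D_+r)$.
- If $D_+=(n_+/r^4)^{1/3}$, use $\sqrt s\le1/(r\Delta)\le\sqrt{n_+}/(r\sqrt{D_+})=D_+r$.

Lemma 3 gives the bound $CL^{5/2}\sqrt{D_+/n_+}$. Add the corresponding bound for the negative class. ∎

### A.5 Proof of Theorem 5

By reflection, it suffices to prove (a) with $n_+$ in place of $\tilde n$, and (b) with only the positive term. In both constructions $P_-$ is a fixed point mass.

**Step 1): Hidden signs.** We use Assouad's method. Let $e_1,\dots,e_k$ be orthonormal, let $m\in(0,1]$, and suppose $k\le mn_+$. Put $\zeta=\frac14\sqrt{k/(mn_+)}$. For $\sigma\in\{\pm1\}^k$, let $P_+$ place mass $m(1\pm\zeta)/(2k)$ at $\pm\sigma_ie_i$ for each $i$, and mass $1-m$ at $0$.

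Flipping one sign changes the law of the sample by Kullback–Leibler divergence
$$n_+\frac{m\zeta}k\log\frac{1+\zeta}{1-\zeta}\le\frac3{16}.$$
By Pinsker's inequality the total variation distance is less than $1/3$. So for uniform $\sigma$ and any estimate $\widehat\sigma$, the fraction $H$ of wrong signs satisfies
$$\mathbb EH\ge1/3.\tag{6}$$

**Step 2): An exchange inequality.** Assume the negative point is orthogonal to $e_1,\dots,e_k$. Given a unit vector $w$, let $\widehat\sigma_i=\operatorname{sign}w_i$, with $\operatorname{sign}0=1$. Obtain $w'$ by replacing $w_i$ with $\sigma_i|w_i|$ for $i\le k$. The law $\mu_w$ arises from $\mu_{w'}$ by relocating mass $m\zeta/k$ from $|w_i|$ to $-|w_i|$, for each wrong index $i$.

Take a one-dimensional attack $(U,V)$ for $w'$, and call its value $v$. We may assume that it moves positive scores only down and negative scores only up. Let $G(u)=\Pr(V\ge u)$, and let $g_i$ be the mean of $G(U)$ given that the original positive score is $|w_i|$.

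Keep the relocated mass still, and move all other mass as before. This is a feasible attack for $w$, so
$$R(w)\ge v+\frac{m\zeta}k\sum_{i:\,\widehat\sigma_i\ne\sigma_i}\big(G(-|w_i|)-g_i\big).\tag{7}$$

**Step 3): Proof of (a).** Take $m=1$, $P_-=\delta_0$ and $k=\min\{d,n_+,\lfloor1/(160\epsilon)\rfloor\}$. Under the score $k^{-1/2}\sum_i\sigma_ie_i$, a correctly ranked pair becomes an error only if one of its points moves by at least $1/(2\sqrt k)$. Markov's inequality gives
$$\inf R\le\frac{1-\zeta}2+4k\epsilon_++4k\epsilon_-\le\frac{1-\zeta}2+\frac1{20}.$$

In Step 2 we now have $G(u)=1$ for $u\le0$. Hence $v=\frac{1-\zeta}2+\frac{1+\zeta}2\bar g$, where $\bar g=k^{-1}\sum_ig_i$. If $\bar g\ge1/5$, then (7) gives $R(w)\ge v\ge\inf R+1/20$. Otherwise it gives $R(w)\ge v+\zeta(H-1/5)$.

Let $v\uparrow R(w')$. Since also $R(w)\ge\inf R$, in either case
$$R(w)-\inf R\ge\frac\zeta{20}\Big(H-\frac15\Big).$$
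Together with (6), this proves (a).

**Step 4): Parameters for (b).** Approximately minimizing $\widetilde R$ gives a learner whose excess risk is at most $2\sup_w|R-\widetilde R|$, plus an arbitrarily small amount. So Step 3 proves (b) when $D_+\le240/\epsilon$.

Assume $D_+>240/\epsilon$. Put $\xi=1/120$ and $a=1/(rD_+)$. The definition of $D_+$ gives
$$a\le\xi r/2,\qquad a^2\ge1/d,\qquad a^3\ge r\epsilon_+,\qquad a^3\ge r/n_+.$$
In particular $\epsilon_+<r^2$, so $\epsilon_-=r^2$. Choose
$$k=\lfloor\xi^2/(2a^2)\rfloor,\qquad b=(2k)^{-1/2},\qquad m=\xi b/r.$$
Then $2\le k\le d-1$ and $a/\xi\le b\le\sqrt2a/\xi\le r$. It follows that
$$m\le\xi,\qquad\epsilon_+\le\xi^2mb^2,\qquad mn_+\ge\xi b/a^3\ge k,\qquad mk=\frac{\xi}{2br}\ge c_0D_+.\tag{8}$$

Let $e_0$ be a further orthonormal vector, and let $P_-$ be the point mass at $-2\sqrt2\,re_0$. Put
$$w^\sigma=\frac1{\sqrt2}\Big(e_0+k^{-1/2}\sum_i\sigma_ie_i\Big).$$
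Under these vectors the negative score is $-2r$, and the positive scores are $0$ and $\pm b$.

**Step 5): Good attacks separate $b$ from $-b$.** Moving a quarter of the negative mass to $0$ is feasible and has value at least $(1-m)/4$. Consider any attack for $w^\sigma$, as in Step 2, with $v\ge(1-m)/4$.

For $0\le u<2r$ we have
$$(V+2r)^2\ge(2r-u)^2\,\mathbb I[V\ge-u]+2rb\,\mathbb I[V\ge b/2].$$
The left side has mean at most $r^2$. Therefore
$$\Big(1-\frac u{2r}\Big)^2G(-u)\le\gamma:=\frac14-\frac b{2r}G(b/2).$$
This gives $\gamma\ge0$ and $G(-u)\le\gamma+u/r$. The last inequality is trivial for $u\ge2r$. Since $G$ is nonincreasing and $\mathbb E\max\{-U,0\}\le mb+\sqrt{\epsilon_+}$,
$$\frac{1-m}4\le v\le\gamma+\frac{mb+\sqrt{\epsilon_+}}r.$$
Rearranging and using (8),
$$G(b/2)\le\frac{mr}{2b}+2m+\frac{2\sqrt{\epsilon_+}}b\le5\xi.$$
The score $b$ has mass at least $m/2$. By Markov's inequality,
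$$g_i\le G(b/2)+\frac{8\epsilon_+}{mb^2}\le13\xi.$$
On the other hand, $v\le G(-b)+\Pr(U<-b)\le G(-b)+m+\epsilon_+/b^2$. So $G(-b)\ge1/4-2\xi$, and
$$G(-b)-g_i\ge1/4-15\xi=1/8.$$

**Step 6): Proof of (b).** Let $\widehat\sigma$ minimize $\widetilde R(w^{\sigma'})$ over $\sigma'$. Apply (7) with $w=w^{\widehat\sigma}$ and $w'=w^\sigma$, and let $v\uparrow R(w^\sigma)$. Then
$$2\sup_w|R(w)-\widetilde R(w)|\ge R(w^{\widehat\sigma})-R(w^\sigma)\ge m\zeta H/8.$$
By (8), $m\zeta=\frac14\sqrt{mk/n_+}\ge c_0\sqrt{D_+/n_+}$. Taking expectations and using (6) completes the proof. ∎
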